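\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{Worst-case fast rates and convergence of trajectories are equivalent\\ for scale-invariant averaged gradient dynamics in infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous steepest descent in a Hilbert space when the gradient is evaluated at a filtered version of the trajectory. The filter is any stable linear system of finite order that preserves constants and commutes with dilations of time. Up to time scaling, this class contains the Su--Boyd--Cand\`es system with $\alpha>1$, systems with Hessian driven damping proportional to time, and systems of every higher order. In infinite dimension we prove that three properties, each required for all smooth convex functions having a minimizer, are equivalent: the values converge at the rate of the time scaled steepest descent, the trajectories converge weakly, and the trajectories are bounded. They hold if and only if a frequency inequality has a solution among the exponents of killed L\'evy processes. Critical parameters are included. When the inequality has no solution, some convex function with Lipschitz gradient has a trajectory that escapes to infinity and loses a power in the rate. Under a positivity and degree condition on the filter, shifting the inequality gives the exact worst-case exponent of convergence. We deduce explicit thresholds for several families of dynamics, and exhibit fast dynamics that have no Lyapunov function of the form ``scaled value plus quadratic''.
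\end{abstract}

\begin{keyword}
fast convex optimization \sep time scaling \sep averaging \sep Hessian driven damping \sep convergence of trajectories \sep Wiener--Hopf factorization
\MSC[2020] 37N40 \sep 46N10 \sep 90C25 \sep 93D10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\cH$ be a real Hilbert space. We are interested in continuous dynamics for the problem
\[
\min\{f(x):x\in\cH\},
\]
under the standing assumption
\[
(\mathcal A)\quad
\begin{cases}
f:\cH\to\R \text{ is convex and differentiable, and } S=\argmin f\neq\emptyset;\\
\text{the restriction of $\nabla f$ to each bounded set is Lipschitz continuous.}
\end{cases}
\]
Two questions are asked of each such dynamic: how fast do the values converge, and does the trajectory converge? For the system of Su, Boyd and Cand\`es \cite{SBC},
\begin{equation}\label{SBC}
\ddot x(s)+\frac{\alpha}{s}\dot x(s)+\nabla f(x(s))=0,
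\end{equation}
the answers came separately. The rate $O(1/s^2)$ holds for $\alpha\ge3$ \cite{SBC}, and the rate $O(s^{-2\alpha/3})$ for $\alpha<3$ \cite{AAD,ACRsub}. Weak convergence was proved for $\alpha>3$ in \cite{ACPR,May}. The critical case $\alpha=3$ was settled only in 2025, by Jang and Ryu \cite{JR}; see also Bo\c t, Fadili and Nguyen \cite{BFN}. Explicit Hessian driven damping \cite{ACFR,Resc}, implicit Hessian driven damping \cite{ALP} and third-order systems \cite{ACR3} have each received their own analysis.

Attouch, Bo\c t and Nguyen \cite{ABN} pointed out that Lyapunov analysis neither explains the choice of a dynamic nor comes with a general recipe. They showed that certain inertial systems are just the steepest descent after a change of clock and an averaging. The rate and the convergence of the trajectories are then inherited together. Their method has been extended to closed-loop clocks \cite{ABN2}, Tikhonov regularization \cite{ACRtik} and stochastic dynamics \cite{MFAO}. The reduction to the steepest descent requires an exact relation between the coefficients. It leaves open the converse question:
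\begin{quote}
Among all the dynamics that can be built by time scaling and averaging, which ones are fast, and which ones converge?
\end{quote}

We answer this question for stable scale-invariant filters of any finite order, in the worst case over $(\mathcal A)$, when $\cH$ has infinite dimension. The two classes coincide, and one frequency condition describes them (Theorem \ref{thm:main}). The convergence of \eqref{SBC} at $\alpha=3$ is thus an instance of a general law: a dynamic of this type that has the fast rate for every $f$ has convergent trajectories for every $f$, and conversely. Under a positivity and degree assumption, Theorem \ref{thm:exp} gives the exact exponent of the dynamics that are not fast. Section \ref{sec:app} makes the condition explicit for several families. It also shows that energies of the usual form cannot prove either theorem.

Several of our tools come from elsewhere. The multipliers are of the type introduced in control theory by Popov, O'Shea, and Zames and Falb \cite{ZF}, and the idea of factorizing them is in \cite{ZF}. Lessard, Recht and Packard \cite{LRP} brought them to optimization. For time-invariant systems in discrete time, with nonlinearities of bounded slope, Kharitenko and Scherer \cite{KS} proved that the Zames--Falb stability test is exact when the dimension is unrestricted. This is the closest antecedent of our necessity proof. It combines a separation argument in the spirit of \cite{MT} with convex interpolation \cite{AM,THG}. Systematic sufficient conditions for continuous models are developed in \cite{KY,MTB}. The last step of our convergence proof compares two minimizers, as in \cite{BFN,JR}. The difficulties specific to our setting are that the gain in front of $\nabla f$ is unbounded, that the linear part has a pole on the stability boundary, and that critical parameters rule out strict inequalities.

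\section{Time scaling and averaging inside the gradient}

\subsection{The class of dynamics}\label{sec:class}

In the clock $t$ of the steepest descent $\dot z+\nabla f(z)=0$, the averaging of \cite{ABN} reads $x+c\,t\dot x=z$, with $c>0$. We allow any finite linear network of such operations, and we evaluate the gradient at its output:
\[
{\rm(SD)}_K\qquad
\dot z(t)+\nabla f(y(t))=0,\qquad t\dot w(t)=Aw(t)+Bz(t),\qquad y(t)=Cw(t)+Dz(t).
\]
Here $w(t)\in\cH^n$, and $A,B,C,D$ are real matrices of sizes $n\times n$, $n\times1$, $1\times n$, $1\times1$. Set
\[
K(\sigma)=D+C(\sigma I-A)^{-1}B,\qquad G(\sigma)=\frac{K(\sigma)}{\sigma}.
\]
Up to a transient, the filter $z\mapsto y$ multiplies $t^\sigma$ by $K(\sigma)$. We always assume
\[
(\mathcal K)\qquad\text{the eigenvalues of $A$ have negative real parts, and } K(0)=1.
\]
A \emph{trajectory} is a $\mathcal C^1$ solution on $[1,+\infty)$. Another origin $t_0>0$ reduces to this one on replacing $t$ by $t/t_0$ and $f$ by $t_0f$. Since $K(0)=1$, the substitution $(z,w,y)\to(z-x_*,w+A^{-1}Bx_*,y-x_*)$ moves any $x_*\in S$ to the origin. We write $\tau=\log t$, and a prime on a function of time denotes $d/d\tau$.

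Here are three examples, with $\alpha>1$, $\beta\ge0$ and $c=2/(\alpha-1)$. In them, dots denote derivatives in $s$.

\paragraph{Implicit Hessian damping}
Consider
\begin{equation}\label{imp}
\ddot x+\frac\alpha s\dot x+\nabla f(y)=0,\qquad y=x+\beta s\dot x.
\end{equation}
With $t=\frac{s^2}{2(\alpha-1)}$, $w=x$ and $z=x+cx'$, this is ${\rm(SD)}_K$ for $K(\sigma)=\frac{1+2\beta\sigma}{1+c\sigma}$. The choice $\beta=0$ gives \eqref{SBC}. The choice $\beta=1/(\alpha-1)$ of \cite{ABN} gives $K\equiv1$.

\paragraph{Explicit Hessian damping}
For $\beta<1/2$, consider
\begin{equation}\label{exp}
\ddot y+\frac\alpha s\dot y+\beta s\frac{d}{ds}\nabla f(y)+\nabla f(y)=0,
\end{equation}
where $y$ and $\dot y+\beta s\nabla f(y)$ are required to be $\mathcal C^1$. Put
\[
t=\frac{(1-2\beta)s^2}{2(\alpha-1)},\qquad b=\frac{2\beta}{1-2\beta},\qquad z=y+\frac{s}{\alpha-1}\big(\dot y+\beta s\nabla f(y)\big).
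\]
Then $dz/dt=-\nabla f(y)$ and $y+cy'=z+bz'$. Taking $w=y-(b/c)z$, we get $K(\sigma)=\frac{1+b\sigma}{1+c\sigma}$.

\paragraph{Third-order systems}
For $\alpha_2>3$ and $\kappa:=\alpha_1-\alpha_2+2>0$, consider
\begin{equation}\label{third}
\dddot x+\frac{\alpha_2}{s}\ddot x+\frac{\alpha_1}{s^2}\dot x+\nabla f(y)=0,\qquad y=x+\beta s\dot x.
\end{equation}
Put $t=s^3/(3\kappa)$, $c_1=3(\alpha_2-3)/\kappa$ and $c_2=9/\kappa$. With $w=(x,x')$ and $z=x+c_1x'+c_2x''$, we get $K(\sigma)=\frac{1+3\beta\sigma}{1+c_1\sigma+c_2\sigma^2}$.

\medskip
The rate $O(1/t)$ means $O(1/s^2)$ in the first two examples and $O(1/s^3)$ in the third.

\subsection{The frequency condition}

For $p>0$ put $\varpi_p(h)=\min(1,h^2)(1+e^{-ph})$. Let $\mathcal M_p$ be the set of functions $m\not\equiv0$ on the strip $-p\le\re\zeta\le0$ of the form
\begin{equation}\label{LK}
m(\zeta)=m_0+m_1\zeta-m_2\zeta^2+\int_{\R\setminus\{0\}}\big(1-e^{\zeta h}+\zeta h\mathbf 1_{|h|\le1}\big)\,\nu(dh),
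\end{equation}
where $m_1\in\R$, $m_2\ge0$, $\nu$ is a positive measure with $\int\varpi_p\,d\nu<+\infty$, and
\[
m(0)=m_0\ge0,\qquad m(-p)\ge0.
\]
These are exponents of (possibly killed) L\'evy processes. The simplest examples are $1$ and $p+\zeta$. Each $m$ is concave on $[-p,0]$, so $\re m(\zeta)\ge m(\re\zeta)\ge0$ on the strip. For $0\le\rho<1/2$ we introduce the condition
\[
(\mathcal C_\rho)\qquad\text{there is } m\in\mathcal M_{1-\rho}\text{ such that }\ \re\big[m(i\omega)\,G(\rho+i\omega)\big]\ge0\ \text{ for all real }\omega\ne0.
\]

\subsection{Main results}

Given $\rho>0$, we say that ${\rm(SD)}_K$ has a \emph{$\rho$-escaping trajectory} if there are a convex function $f$ with globally Lipschitz gradient and $0\in\argmin f$, a trajectory, and constants $k_1,k_2>0$ such that
\[
\|y(t)\|=k_1t^{\rho}\quad\text{and}\quad f(y(t))-\min f=k_2\,t^{2\rho-1}\qquad\text{for all }t\ge1.
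\]

\begin{theorem}\label{thm:main}
Suppose that $\cH$ has infinite dimension and that $(\mathcal K)$ holds. The following statements are equivalent, where {\rm(i)--(iii)} are required for every $f$ satisfying $(\mathcal A)$ and every trajectory of ${\rm(SD)}_K$:
\begin{enumerate}
\item (fast convergence of the values) $f(y(t))-\min f=O(1/t)$ as $t\to+\infty$;
\item (convergence of the trajectories) $y(t)$ converges weakly to a point of $S$;
\item (boundedness) $y$ is bounded;
\item (frequency condition) $(\mathcal C_0)$ holds.
\end{enumerate}
If they fail, there is a $\rho$-escaping trajectory for every sufficiently small $\rho>0$.
\end{theorem}

We call $K$ \emph{fast} when $(\mathcal C_0)$ holds. To treat the other filters we use the following assumption, which the first two examples satisfy, as does the third when $\beta>0$:
\[
(\mathcal K_+)\qquad K>0\text{ on }[0,+\infty),\ \text{ and $K$ has at most a simple zero at infinity.}
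\]

\begin{theorem}\label{thm:exp}
Suppose that $\cH$ has infinite dimension and that $(\mathcal K)$ and $(\mathcal K_+)$ hold. Let $\rho_*$ be the infimum of the $\rho\in[0,1/2)$ satisfying $(\mathcal C_\rho)$, with $\rho_*=1/2$ if there is none.
\begin{enumerate}
\item (upper bounds) If $\rho_*<\rho<1/2$, then for every $f$ satisfying $(\mathcal A)$ and every trajectory,
\[
\|y(t)\|=O(t^\rho),\qquad f(y(t))-\min f=O(t^{2\rho-1}).
\]
\item (sharpness) If $0<\rho<\rho_*$, there is a $\rho$-escaping trajectory.
\end{enumerate}
\end{theorem}

So the worst-case exponent of the values is exactly $1-2\rho_*$ if $\rho_*<1/2$, and no positive exponent is valid if $\rho_*=1/2$. The implications from (iv) in Theorem \ref{thm:main}, and part (i) of Theorem \ref{thm:exp}, hold in every dimension.

\section{From the frequency condition to convergence rates}

In this section $0\le\rho<1/2$, $p=1-\rho$ and $m\in\mathcal M_p$. For a measure $a$ on $[0,+\infty)$, we write $\hat a(\zeta)=\int e^{-\zeta h}a(dh)$, and $\check a$ is its image under $h\mapsto-h$.

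\subsection{Two averages and a convexity inequality}

We first split $m$ into two causal factors. The facts we use about Bernstein functions, and the proof of the next lemma, are in the Appendix.

\begin{lemma}\label{lem:WH}
Set $m_\eta=\eta+m/(1+\eta m)$. Along a sequence $\eta\downarrow0$ the following statements are true.
\begin{enumerate}
\item On the strip, $m_\eta(\zeta)=\phi_\eta(\zeta)\psi_\eta(-\zeta)$. Here $\phi_\eta$ and $\psi_\eta$ are positive multiples of $1-\hat a$ and $1-\hat b$, for positive measures $a,b$ on $[0,+\infty)$ that depend on $\eta$ and satisfy
\[
\hat a(-p)<1,\qquad\hat b(0)<1,\qquad\check a+b-\check a*b\ge0.
\]
\item On the strip, $m(\zeta)=\phi(\zeta)\psi(-\zeta)$, where $\phi(\cdot-p)$ and $\psi$ are nonzero Bernstein functions.
\item $\phi_\eta\to\phi$ and $\psi_\eta\to\psi$, pointwise on $\re\zeta>0$ and locally uniformly on $\re\zeta=0$. On $\re\zeta\ge0$ these functions are $O(1+|\zeta|)$, uniformly in $\eta$.
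\end{enumerate}
\end{lemma}

In particular $\phi$ is a Bernstein function, it is holomorphic near $0$, and $\phi(0)>0$.

A \emph{signal} is a locally Lipschitz map $\R\to\cH$ that vanishes on $(-\infty,-1]$. A Bernstein function
\begin{equation}\label{Bern}
\psi(\zeta)=\psi(0)+d\zeta+\int_0^{+\infty}(1-e^{-\zeta h})\,\Pi(dh)
\end{equation}
acts on signals by
\[
\psi(\partial)X=\psi(0)X+dX'+\int_0^{+\infty}\big(X-X(\cdot-h)\big)\,\Pi(dh).
\]
This operator multiplies Laplace transforms by $\psi$. It is causal: its values before time $T$ depend only on the values of $X$ before $T$.

\begin{lemma}\label{lem:conv}
Let $f$ satisfy $(\mathcal A)$, with $f(0)=\min f=0$. Let $y$ be any signal, and set
\[
Y=e^{-\rho\tau}y,\qquad U=e^{p\tau}\nabla f(y),\qquad E=e^{(p-\rho)\tau}f(y),\qquad E^*=\ip UY-E.
\]
Then $E^*\ge0$, and for every $T$,
\begin{equation}\label{hard}
\int_{-\infty}^T\ip{\psi(\partial)U}{\phi(\partial)Y}\,d\tau\ \ge\ m(-\rho)\int_{-\infty}^TE^*\,d\tau\ \ge\ 0.
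\end{equation}
\end{lemma}

\begin{proof}
The gradient inequality at $y(\tau)$, tested at $0$, gives $E^*\ge0$. Tested at $y(\tau+h)$, it gives
\begin{equation}\label{fenchel}
\ip{U(\tau)}{Y(\tau+h)}\le e^{-\rho h}E^*(\tau)+e^{-ph}E(\tau+h).
\end{equation}
Fix $\eta$, let $a,b$ be as in Lemma \ref{lem:WH}, and put $I=(-\infty,T]$. For $\tau\in I$, let $b_\tau$ be the restriction of $b$ to $[0,T-\tau]$, and set
\[
N_\tau=\check a+b_\tau-\check a*b_\tau.
\]
This measure is carried by $\{h\le T-\tau\}$, where it dominates $\check a+b-\check a*b$. Hence $N_\tau\ge0$. For $X_1$ integrable and $X_2$ bounded on $I$, Fubini's theorem yields
\begin{equation}\label{bil}
\int_I\ip{X_1-b*X_1}{X_2-a*X_2}\,d\tau=\int_I\Big\langle X_1(\tau),\,X_2(\tau)-\int X_2(\tau+h)N_\tau(dh)\Big\rangle\,d\tau.
\end{equation}
Take $(X_1,X_2)=(U,Y)$. By \eqref{fenchel}, the right-hand side is at least $I_1+I_2$, where
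\[
I_1=\int_IE^*(\tau)\Big(1-\int e^{-\rho h}N_\tau(dh)\Big)d\tau,\qquad
I_2=\int_I\Big(E(\tau)-\int e^{-ph}E(\tau+h)N_\tau(dh)\Big)d\tau.
\]
The factor multiplying $E^*$ in $I_1$ equals $(1-\hat a(-\rho))(1-\hat b_\tau(\rho))$, which is at least $(1-\hat a(-\rho))(1-\hat b(\rho))$. To bound $I_2$, apply \eqref{bil} to the scalar functions $X_1=e^{p\tau}$ and $X_2=e^{-p\tau}E$. Since $E\ge0$ and $\hat a(-p)<1$,
\[
I_2=(1-\hat b(p))\Big(\int_{-\infty}^TE\,d\tau-\int e^{ph}\int_{-\infty}^{T-h}E\,d\tau\ a(dh)\Big)\ge0.
\]
This proves \eqref{hard} with $\phi_\eta,\psi_\eta,m_\eta$ in place of $\phi,\psi,m$.

By causality we may cut off $U$ and $Y$ smoothly after $T+1$, so that they belong to $H^1(\R;\cH)$. Lemma \ref{lem:WH}(iii), Plancherel's theorem and dominated convergence then allow us to let $\eta\to0$.
\end{proof}

\subsection{The linear part}

The next step carries the frequency condition from a line into a half-plane.

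\begin{proposition}\label{prop:PR}
Suppose that $(\mathcal C_\rho)$ holds with the multiplier $m$, and put $P(\zeta)=G(\rho+\zeta)\phi(\zeta)/\psi(\zeta)$. Assume that either
\[
\text{\rm(a) }\rho=\delta=0,\qquad\text{or}\qquad\text{\rm(b) }\rho>0,\ \delta>0\text{ and $(\mathcal K_+)$ holds.}
\]
Then $\psi(\delta)>0$ and $\re P>0$ on $\re\zeta>0$. Moreover, there is $r>0$ such that $P_1(\zeta):=P(\zeta)-r/(\zeta+\rho)$ has nonnegative real part on $\re\zeta>\delta$.
\end{proposition}

\begin{proof}
\emph{Case} (a). Suppose that $\psi(0)=0$. Write $\phi(i\omega)K(i\omega)=v_1+iv_2$. As $\omega\to0$, we have $v_1\to\phi(0)>0$ and $v_2=O(\omega)$. For $\omega>0$, the frequency condition reads
\[
v_1\im\psi(i\omega)\le v_2\re\psi(i\omega).
\]
Therefore $\limsup_{\omega\downarrow0}\im\psi(i\omega)/\omega\le0$. On the other hand, \eqref{Bern} gives
\[
\frac6{\varepsilon^3}\int_0^\varepsilon(\varepsilon-\omega)\im\psi(i\omega)\,d\omega=d+\int\frac{6(\varepsilon h-\sin\varepsilon h)}{\varepsilon^3h^2}\,\Pi(dh).
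\]
Letting $\varepsilon\to0$ and using Fatou's lemma, we obtain $d+\int h\,d\Pi\le0$. So $\psi\equiv0$, a contradiction.

Thus $|\psi|\ge\psi(0)>0$ on the closed right half-plane. Put $r=\phi(0)/\psi(0)$. On that half-plane, $P_1$ is continuous away from $0$, bounded for $|\zeta|\ge1$, and $o(1/|\zeta|)$ at $0$. For $\omega\ne0$,
\[
\re P_1(i\omega)=\frac{\re[m(i\omega)G(i\omega)]}{|\psi(i\omega)|^2}\ge0.
\]
The Phragm\'en--Lindel\"of principle for the harmonic function $\re P_1(1/\zeta)$ gives $\re P_1\ge0$. Hence also $\re P>0$.

\emph{Case} (b). We first show that $m(i\omega)\ne0$ for $\omega\ne0$. Suppose that $m(i\omega_0)=0$ with $\omega_0>0$. The real part of \eqref{LK} shows that $m_0=m_2=0$ and that $\nu$ is carried by $(2\pi/\omega_0)\mathbb Z$. The imaginary part then shows that $m(\zeta)=\int(1-e^{\zeta h})\,d\nu$. So $\omega\mapsto m(i\omega)$ has period $\omega_0$.

By $(\mathcal K_+)$, $G(\sigma)$ is equivalent at infinity to a positive multiple of $1/\sigma$ or of $1/\sigma^2$. Write $(\mathcal C_\rho)$ at $\omega+j\omega_0$ and let $j\to+\infty$. In the first case the odd function $\im m(i\omega)$ is nonnegative on $\R$, hence zero. Then $\nu$ is symmetric, and $0\le m(-p)=\int(1-\cosh ph)\,d\nu$. In the second case $\int(1-\cos\omega h)\,d\nu\le0$ for all $\omega$. Both cases force $\nu=0$ and $m\equiv0$, which is excluded.

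Next observe that, on the imaginary axis,
\[
m_\eta=e_\eta+\frac{m}{|1+\eta m|^2},\qquad\text{where}\quad0<e_\eta:=\eta+\frac{\eta|m|^2}{|1+\eta m|^2}\le\re m_\eta.
\]
The function $Q_\eta=\phi_\eta/\psi_\eta$ is bounded and holomorphic on $\re\zeta>0$, with boundary values $m_\eta/|\psi_\eta|^2$. Fix $\zeta$ in this half-plane. Let $\lambda_\eta$ be the Poisson measure of $\zeta$ multiplied by $e_\eta/|\psi_\eta|^2$. The Poisson formula and $(\mathcal C_\rho)$ give
\[
\lambda_\eta(\R)\le\re Q_\eta(\zeta),\qquad
\re\big[G(\rho+\zeta)Q_\eta(\zeta)\big]\ge\int\re G(\rho+i\omega)\,\lambda_\eta(d\omega).
\]
The masses $\lambda_\eta(\R)$ are therefore bounded. Since $\psi(i\omega)\ne0$ for $\omega\ne0$, the mass of each compact subset of $\R\setminus\{0\}$ tends to zero. The integrand is positive near $\omega=0$ and tends to zero at infinity. Letting $\eta\to0$, we get $\re P(\zeta)\ge0$.

Finally $P(1)>0$, and Harnack's inequality gives $\re P(\zeta)\ge P(1)\re\zeta/|\zeta+1|^2$. On $\re\zeta>\delta$ this dominates a positive multiple of $\re\frac1{\zeta+\rho}$. Also $\psi(\delta)>0$, because $\psi$ is a nonzero Bernstein function.
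\end{proof}

\begin{remark}
Case {\rm(a)} is a converse to the construction of \cite{ABN}. Normalize $\phi(0)=\psi(0)=1$. Then $1/\phi$ and $1/\psi$ are Laplace transforms of probability measures, so they act as averages over the past. Every fast filter satisfies
\[
G(\sigma)=\frac1{\phi(\sigma)}\Big(\frac1\sigma+P_1(\sigma)\Big)\psi(\sigma),\qquad\re P_1\ge0\ \text{ on }\re\sigma>0.
\]
The term $1/\sigma$ is the steepest descent. Thus every fast dynamic is the steepest descent plus a passive correction, seen through one average of the positions and one average of the forces.
\end{remark}

\subsection{Convergence rates}

\begin{proposition}\label{prop:upper}
Under the assumptions of Proposition \ref{prop:PR}, put $\ell=\rho+\delta$. For every $f$ satisfying $(\mathcal A)$ and every trajectory, the following statements are true:
\begin{enumerate}
\item $\|z(t)\|+\|w(t)\|=O(t^\ell)$;
\item $f(y(t))-\min f=O(t^{2\ell-1})$;
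\item in case {\rm(a)}, $y(t)$ converges weakly to a point of $S$.
\end{enumerate}
\end{proposition}

\begin{proof}
Move a minimizer $x_*$ to the origin, take $\min f=0$, and work in the time $\tau\ge0$. Then $z'=-e^\tau\nabla f(y)$.

(i) \emph{Initial conditions.} Extend $y$ to a signal by $y(\tau)=(1+\tau)_+\,y(0)$ for $\tau<0$, and define $Y,U,E^*$ as in Lemma \ref{lem:conv}. Let $\tilde z,\tilde w$ vanish for $\tau\le-1$ and solve
\[
\tilde z'=-e^\tau\nabla f(y),\qquad\tilde w'=A\tilde w+B\tilde z.
\]
Put $Z=e^{-\rho\tau}\tilde z$, $\tilde Y=e^{-\rho\tau}(C\tilde w+D\tilde z)$ and $Y_0=Y-\tilde Y$.

On $[0,+\infty)$ the difference $z-\tilde z$ is a constant $v$, and $Y_0=e^{-\rho\tau}(v+Ce^{\tau A}w_1)$ for some $w_1\in\cH^n$. On $[-1,0]$, $Y_0$ has a Lipschitz derivative. So $Y_0$ is a signal whose derivative is integrable and of bounded variation. Since
\[
\Var\big(Y_0-Y_0(\cdot-h)\big)\le\min\big(2\|Y_0'\|_{L^1},\,h\Var Y_0'\big),
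\]
the function $R=\phi(\partial)Y_0$ has bounded variation on $\R$.

\emph{Passivity.} Set $W=\psi(\partial)Z$ and $V=\psi(\partial)U$. Then $W$ is locally Lipschitz, and $V=-(W'+\rho W)$. We claim that, for every $T$,
\begin{equation}\label{pass}
\int_{-\infty}^Te^{-2\delta\tau}\ip{V}{rW-\phi(\partial)\tilde Y}\,d\tau\ge0.
\end{equation}
All the functions involved depend causally on $U$, so we may cut off $U$ smoothly after $T+1$. The Laplace transforms of $\tilde Y$ and $W$ are then $-G(\rho+\zeta)\hat U$ and $-\hat V/(\zeta+\rho)$. Hence $rW-\phi(\partial)\tilde Y$ has transform $P_1\hat V$.

For $\delta_1>\delta$, the function $P_1$ is bounded and holomorphic on $\re\zeta\ge\delta_1$. It thus defines a bounded causal operator on $L^2(e^{-2\delta_1\tau}d\tau;\cH)$. Plancherel's theorem, applied to $V\mathbf 1_{\tau\le T}$, gives \eqref{pass} with $\delta_1$ in place of $\delta$. The claim follows as $\delta_1\downarrow\delta$.

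\emph{The estimate.} Let
\[
J(T)=\int_{-\infty}^Te^{-2\delta\tau}\ip V{\phi(\partial)Y}\,d\tau.
\]
By \eqref{hard} and an integration by parts, $J(T)\ge0$. Put $\bar W=e^{-\delta\tau}W$ and $\bar R=e^{-\delta\tau}R$. From \eqref{pass},
\[
J(T)\le-\int_{-\infty}^T\ip{\bar W'+\ell\bar W}{r\bar W+\bar R}\,d\tau.
\]
The function $\bar R$ has bounded variation. It is integrable when $\ell>0$, because then $\delta>0$. Integrating by parts, we find a constant $M$, independent of $T$, such that
\begin{equation}\label{key}
J(T)+\frac r2\|\bar W(T)\|^2\le M\sup_{\tau\le T}\|\bar W(\tau)\|.
\end{equation}
Hence $\|\bar W\|\le2M/r$ and $J\le2M^2/r$.

Now $1/\psi=\hat\Lambda$ for a positive measure $\Lambda$, and $Z=\Lambda*W$. Therefore
\[
\|Z(\tau)\|\le\frac{2M}{r\psi(\delta)}e^{\delta\tau}.
\]
This gives $\|z\|=O(e^{\ell\tau})$. The bound for $w$ follows from $(\mathcal K)$.

(ii) Since $P>0$ on $(0,+\infty)$, we have $D=K(\infty)\ge0$. Let $\xi=c_0z+C_0w$ be any fixed linear combination of the components of the state. By (i), uniformly for $\tau_1\in[\tau-1,\tau]$,
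\begin{equation}\label{ibp}
\int_{\tau_1}^\tau\ip{z'}\xi=\Big[\frac{c_0}2\|z\|^2+\ip z{C_0w}\Big]_{\tau_1}^\tau-\int_{\tau_1}^\tau\ip z{C_0(Aw+Bz)}=O(e^{2\ell\tau}).
\end{equation}
Put $F=e^\tau f(y)$. Convexity gives $0\le F\le-\ip{z'}y$, so $\int_{\tau-1}^\tau F=O(e^{2\ell\tau})$ by \eqref{ibp}. Moreover
\[
F'=F-D\|z'\|^2-\ip{z'}{CAw+CBz}.
\]
Using \eqref{ibp} again, we get $F(\tau)\le F(\tau_1)+O(e^{2\ell\tau})$. Averaging over $\tau_1\in[\tau-1,\tau]$ proves (ii).

(iii) Here $m(0)=\phi(0)\psi(0)>0$. By \eqref{hard} and the bound on $J$, the function $E^*$ is integrable. In the original variables this says that, for every $x_*\in S$, the nonnegative function
\[
t\mapsto\ip{\nabla f(y(t))}{y(t)-x_*}-\big(f(y(t))-\min f\big)
\]
is integrable on $[1,+\infty)$. Subtract these functions for two points $x_1,x_2\in S$. We find that $\ip{\dot z}{x_1-x_2}$ is integrable, so $\ip{z(t)}{x_1-x_2}$ converges. By $(\mathcal K)$, so does $\ip{y(t)}{x_1-x_2}$.

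By (i), (ii) and weak lower semicontinuity, $y$ is bounded and its weak sequential cluster points lie in $S$. If $x_1,x_2$ are two of them, then $\ip{x_1}{x_1-x_2}=\ip{x_2}{x_1-x_2}$. Hence $x_1=x_2$.
\end{proof}

\section{Necessity of the frequency condition}

\subsection{An alternative}

Let $0\le\rho<1/2$ and $p=1-\rho$. Given a continuous function $\mu\ge0$ with compact support in $(0,+\infty)$, define
\[
\Gamma(h)=-\re\int G(\rho+i\omega)e^{i\omega h}\mu(\omega)\,d\omega,\qquad
\kappa_-=-\frac{\Gamma'(0)}p,\qquad\kappa_+=\Gamma(0)-\kappa_-,
\]
and
\[
\Delta_{\rho,\mu}(h)=\frac{\kappa_++\kappa_-e^{-ph}-\Gamma(h)}{\varpi_p(h)}.
\]
The numerator vanishes to second order at $0$, and $\Gamma(\pm\infty)=0$ by the Riemann--Lebesgue lemma. So $\Delta_{\rho,\mu}$ extends continuously to $\overline\R=[-\infty,+\infty]$, with
\[
\Delta_{\rho,\mu}(\pm\infty)=\kappa_\pm,\qquad\Delta_{\rho,\mu}(0)=-\tfrac14\big(\Gamma''(0)+p\Gamma'(0)\big).
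\]
The functions $\Gamma,\Gamma',\Gamma''$ depend continuously on $\rho$, uniformly in $h$. Hence, for fixed $\mu$, $\Delta_{\rho,\mu}(h)$ is jointly continuous on $[0,1/2)\times\overline\R$.

\begin{lemma}\label{lem:alt}
If $(\mathcal C_\rho)$ fails, there is $\mu$ such that $\Delta_{\rho,\mu}>0$ on $\overline\R$.
\end{lemma}

\begin{proof}
Suppose that there is no such $\mu$. The functions $\Delta_{\rho,\mu}$ then form a convex cone of $\mathcal C(\overline\R)$ that misses the open cone of positive functions. By the theorems of Hahn--Banach and Riesz, there is a probability measure $\lambda$ on $\overline\R$ with $\int\Delta_{\rho,\mu}\,d\lambda\le0$ for all $\mu$. Let $\lambda_\pm$ and $\lambda_0$ be its masses at $\pm\infty$ and $0$. Set
\[
m(\zeta)=\lambda_+\Big(1+\frac\zeta p\Big)-\lambda_-\frac\zeta p-\frac{\lambda_0}4(\zeta^2+p\zeta)
+\int_{\R\setminus\{0\}}\Big(1+\zeta\frac{1-e^{-ph}}p-e^{\zeta h}\Big)\frac{\lambda(dh)}{\varpi_p(h)}.
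\]
This function has the form \eqref{LK}, with $m(0)=\lambda_+$ and $m(-p)=\lambda_-$. At $\zeta=-p/2$ the coefficients of $\lambda_\pm$ and $\lambda_0$ are positive, and the bracket under the integral is $\frac12(1-e^{-ph/2})^2>0$. Hence $m\not\equiv0$ and $m\in\mathcal M_p$. By Fubini's theorem,
\[
\int\re\big[m(i\omega)G(\rho+i\omega)\big]\mu(\omega)\,d\omega=-\int\Delta_{\rho,\mu}\,d\lambda\ge0
\]
for all $\mu$. This gives $(\mathcal C_\rho)$ for $\omega>0$, and by conjugation for $\omega<0$.
\end{proof}

\subsection{Self-similar trajectories}

\begin{proposition}\label{prop:lower}
Let $\cH$ have infinite dimension, and let $0<\rho<1/2$ with $K(\rho)>0$. If $\Delta_{\rho,\mu}>0$ on $\overline\R$ for some $\mu$, then there is a $\rho$-escaping trajectory.
\end{proposition}

\begin{proof}
Let $2\varepsilon=\min\Delta_{\rho,\mu}$ and $\gamma=p-\rho=1-2\rho$. The function
\[
\chi(h)=\frac\gamma p+\frac\rho pe^{-ph}-e^{-\rho h}
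\]
vanishes to second order at $0$, and $|\chi|/\varpi_p$ is bounded. Choose $k^*>0$ so small that
\[
k^*\chi\le\varepsilon\varpi_p,\qquad k_0:=\kappa_+-k^*\gamma/p>0,\qquad k:=\kappa_--k^*\rho/p>0.
\]
Subtracting $k^*\chi$ from the numerator of $\Delta_{\rho,\mu}$, we obtain
\begin{equation}\label{slack}
ke^{-ph}+k^*e^{-\rho h}-\big(\Gamma(h)-k_0\big)\ge\varepsilon\varpi_p(h),\qquad\Gamma(0)-k_0=k+k^*.
\end{equation}

Let $\tilde\mu$ be the measure $\mu(\omega)d\omega$ plus an atom of mass $k_0/G(\rho)$ at $\omega=0$. We regard $L^2(\tilde\mu;\mathbb C)$ as a real separable Hilbert space and embed it isometrically in $\cH$. With $\sigma=\rho+i\omega$, define the following elements of this space for $\tau\ge0$:
\[
g(\tau)=e^{(\sigma-1)\tau},\qquad z(\tau)=-\frac{e^{\sigma\tau}}\sigma,\qquad
w(\tau)=(\sigma I-A)^{-1}Bz(\tau),\qquad y(\tau)=-G(\sigma)e^{\sigma\tau}.
\]
They satisfy $z'=-e^\tau g$, $w'=Aw+Bz$ and $y=Cw+Dz$. Also $\|y(\tau)\|=e^{\rho\tau}\|y(0)\|\ne0$, so the points $y(\tau)$ are distinct and nonzero. It remains to find a convex $f$ with Lipschitz gradient such that
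\begin{equation}\label{data}
f(0)=0,\qquad\nabla f(0)=0,\qquad f(y(\tau))=ke^{-\gamma\tau},\qquad\nabla f(y(\tau))=g(\tau).
\end{equation}

We check the hypothesis of Lemma \ref{lem:interp}. Let $\tau_1,\tau_2\ge0$ and $h=\tau_2-\tau_1$. Then
\[
\ip{g(\tau_1)}{y(\tau_2)}=e^{-p\tau_1+\rho\tau_2}\big(\Gamma(h)-k_0\big).
\]
Therefore, by \eqref{slack},
\begin{align*}
ke^{-\gamma\tau_2}-ke^{-\gamma\tau_1}-\ip{g(\tau_1)}{y(\tau_2)-y(\tau_1)}
&=e^{-p\tau_1+\rho\tau_2}\big(ke^{-ph}+k^*e^{-\rho h}-\Gamma(h)+k_0\big)\\
&\ge\varepsilon\min(1,h^2)\,e^{-p\min(\tau_1,\tau_2)}.
\end{align*}
Since $\tilde\mu$ has compact support, $\|g(\tau)\|+\|g'(\tau)\|\le Me^{-p\tau}$ for some $M$. Hence
\[
\|g(\tau_1)-g(\tau_2)\|^2\le4M^2\min(1,h^2)\,e^{-2p\min(\tau_1,\tau_2)}.
\]
For the two ordered pairs formed by $0$ and $y(\tau)$, the left-hand sides in Lemma \ref{lem:interp} are $ke^{-\gamma\tau}$ and $k^*e^{-\gamma\tau}$. Both dominate a fixed multiple of $\|g(\tau)\|^2$, because $\gamma\le2p$. So Lemma \ref{lem:interp} applies for large $L$ and gives \eqref{data}.
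\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $(\mathcal C_0)$ holds, Proposition \ref{prop:upper} gives (i), (ii) and (iii). If it fails, Lemma \ref{lem:alt} gives $\mu$ with $\Delta_{0,\mu}>0$ on the compact set $\overline\R$. For all small $\rho>0$ we then have $\Delta_{\rho,\mu}>0$ and $K(\rho)>0$. Proposition \ref{prop:lower} gives a $\rho$-escaping trajectory, which violates each of (i), (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
For (i), choose $\rho_1<\rho$ satisfying $(\mathcal C_{\rho_1})$. Apply Proposition \ref{prop:upper} at $\rho_1$, with $\delta=0$ if $\rho_1=0$ and $\delta=\rho-\rho_1$ otherwise. For (ii), $(\mathcal C_\rho)$ fails, so Lemma \ref{lem:alt} and Proposition \ref{prop:lower} apply.
\end{proof}

\section{Applications to inertial dynamics}\label{sec:app}

Throughout this section $\cH$ has infinite dimension.

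\subsection{Two explicit tests}

\begin{corollary}\label{cor:tests}
Assume $(\mathcal K)$.
\begin{enumerate}
\item (sufficient condition) If $\im[(1+i\omega)K(i\omega)]\ge0$ for all $\omega\ge0$, then $K$ is fast.
\item (necessary condition) If $K$ is fast, then $(1+\sigma)K(\sigma)$ is nondecreasing on $[0,+\infty)$.
\item If $(\mathcal K_+)$ and $(\mathcal C_\rho)$ hold, then $\sigma(\sigma+1-\rho)G(\sigma+\rho)$ is nondecreasing on $(0,+\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $m(\zeta)=1+\zeta$. For (ii) and (iii), use Proposition \ref{prop:PR} and write, for $\sigma>0$,
\[
\sigma(\sigma+p)G(\sigma+\rho)=\sigma P(\sigma)\cdot\psi(\sigma)\cdot\frac{\sigma+p}{\phi(\sigma)}.
\]
The three factors are positive and nondecreasing. For the first, Harnack's inequality gives $|P'(\sigma)|\le P(\sigma)/\sigma$. The second is a Bernstein function. For the third, $\phi$ is concave on $[-p,+\infty)$ and $\phi(-p)\ge0$.
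\end{proof}

\begin{remark}
In particular, every fast filter satisfies $K'(0)\ge-1$. Suppose that $y(t)$ is, up to a transient, the mean of $z(\theta t)$ for a probability law on $\theta\in(0,1]$. Then $K'(0)$ is the mean of $\log\theta$, so the geometric mean of $\theta$ must be at least $1/e$. The uniform law gives equality, and it corresponds to \eqref{SBC} with $\alpha=3$.
\end{remark}

\subsection{Sharp thresholds}

The two tests coincide for the following families. The first contains dynamics of every order.

\begin{theorem}\label{thm:fam}
\begin{enumerate}
\item (mixtures of averages) Let $K(\sigma)=\sum_{j=1}^n\theta_j/(1+c_j\sigma)$, with $\theta_j,c_j\ge0$ and $\sum_j\theta_j=1$. Then $K$ is fast if and only if $\sum_j\theta_jc_j\le1$.
\item (orders two and three) Let $K(\sigma)=(1+b\sigma)/(1+c_1\sigma+c_2\sigma^2)$, with $b,c_2\ge0$ and $c_1>0$. Then $K$ is fast if and only if $c_1\le1+b$ and $(1+b)c_2\le bc_1$.
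\end{enumerate}
\end{theorem}

\begin{proof}
(i) Necessity is the inequality $K'(0)\ge-1$. Sufficiency follows from Corollary \ref{cor:tests}(i), since for $c,\omega\ge0$,
\[
\im\frac{1+i\omega}{1+ic\omega}=\frac{\omega(1-c)}{1+c^2\omega^2}\ge\frac{\omega(1-c)}{1+\omega^2}.
\]
(ii) Put $d_0=1+b-c_1$ and $d_2=bc_1-(1+b)c_2$. For $\omega>0$, the quantity $\im[(1+i\omega)K(i\omega)]$ has the sign of $d_0+d_2\omega^2$. For $\sigma\ge0$, the derivative of $(1+\sigma)K(\sigma)$ has the sign of $d_0+2(b-c_2)\sigma+d_2\sigma^2$. By Corollary \ref{cor:tests}, the condition $d_0,d_2\ge0$ is both sufficient and necessary.
\end{proof}

For the examples of Subsection \ref{sec:class}, in the parameter ranges stated there, we obtain the following table. In each row, the condition is necessary and sufficient for the rate to hold for all $f$ and all trajectories. It is also necessary and sufficient for the weak convergence of all the trajectories $y$.
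\[
\begin{array}{c|c|c}
\text{dynamic}&f(y(s))-\min f&\text{condition}\\\hline
\eqref{imp}&O(1/s^2)&(\alpha-1)(1+2\beta)\ge2\\
\eqref{exp}&O(1/s^2)&\alpha+4\beta\ge3\\
\eqref{third}&O(1/s^3)&\beta(\alpha_2-6)\ge1\ \text{ and }\ 3(\alpha_2-3)\le(1+3\beta)(\alpha_1-\alpha_2+2)
\end{array}
\]

\begin{remark}\label{rem:SBC}
For \eqref{SBC} with $1<\alpha<3$, we have $G(\sigma)=a/(\sigma(\sigma+a))$, where $a=(\alpha-1)/2$. The multiplier $p+\zeta$ satisfies $(\mathcal C_\rho)$ when $2\rho+a\ge p$. Corollary \ref{cor:tests}{\rm(iii)}, applied as $\sigma\to+\infty$, shows that this inequality is necessary. Hence $\rho_*=(3-\alpha)/6$. This agrees with the exponent $2\alpha/3$ of \cite{AAD,ACRsub}. It also shows that $\|x(s)\|$ can grow like $s^\theta$ for any $0<\theta<1-\alpha/3$.
\end{remark}

\subsection{Beyond the usual Lyapunov functions}

Place a minimizer at the origin. A \emph{standard energy of exponent $\rho$} is a function
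\[
\mathcal E(t)=t^{1-2\rho}\big(f(y(t))-\min f\big)+t^{-2\rho}\mathcal Q(z(t),w(t))
\]
that is nonincreasing for every $f$ and every trajectory. Here $\mathcal Q$ is a fixed linear combination of inner products of the components of $(z,w)$. The energy of \cite{SBC} has this form, with $\rho=0$. Such energies decide neither of our two theorems.

\begin{theorem}\label{thm:lyap}
\begin{enumerate}
\item For all $\theta<25/16$ close enough to $25/16$, the filter
\[
K(\sigma)=\frac{1+5\sigma+\theta\sigma^2}{(1+\frac52\sigma)^2}
\]
is fast, but it has no standard energy of exponent $0$.
\item Consider \eqref{imp} with $\alpha>1$, $\beta>0$ and $(\alpha-1)(1+2\beta)<2$. There is $\rho_L$ with $0<\rho_*<\rho_L<1/2$ such that no standard energy has an exponent in $[0,\rho_L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $q_\rho(\omega)=\re[(p+i\omega)G(\rho+i\omega)]$. We begin with two observations.

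\emph{Obstruction.} Let $\sigma=\rho+i\omega$ with $\omega>0$, and suppose that $q_\rho(\omega)<0$ and $\re G(\sigma)<0$. Identify a plane of $\cH$ with $\mathbb C$. At $t=1$, start from $z=-1/\sigma$ and $w=(\sigma I-A)^{-1}Bz$, so that $y=-G(\sigma)$. For any $0<F<-\re G(\sigma)$, Lemma \ref{lem:interp} gives $f$ with
\[
f(0)=\min f=0,\qquad f(y)=F,\qquad\nabla f(y)=1.
\]
At that instant $(z,w)'=\sigma(z,w)$, so $t^{-2\rho}\mathcal Q$ has zero derivative. Hence $\mathcal E'=(1-2\rho)F-\re(\sigma G(\sigma))$. As $F\uparrow-\re G(\sigma)$, this tends to $-q_\rho(\omega)>0$. So there is no standard energy of exponent $\rho$.

\emph{Improvement.} Suppose that $q_\rho$ extends to a nonnegative continuous function on $[0,+\infty]$. Suppose also that its only zero is $\omega_0\in(0,+\infty)$, and that $\re G(\rho+i\omega_0)<0$. With $h=2\pi/\omega_0$, put
\begin{equation}\label{jump}
m(\zeta)=p+\zeta+\varepsilon\big(e^{-ph}-e^{\zeta h}\big).
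\end{equation}
This belongs to $\mathcal M_p$ for small $\varepsilon>0$. The function $\re[(e^{-ph}-e^{i\omega h})G(\rho+i\omega)]$ extends continuously to $[0,+\infty]$ and is positive at $\omega_0$. So, for small $\varepsilon$, $\re[m(i\omega)G(\rho+i\omega)]$ has a positive lower bound.

(i) A computation gives
\[
q_0(\omega)=\frac{1+(4\theta-\frac{25}2)\omega^2+\frac{25}4\theta\omega^4}{(1+\frac{25}4\omega^2)^2},\qquad
\re G(i\omega)=\frac{5(\theta-\frac{25}4)\omega^2}{(1+\frac{25}4\omega^2)^2}.
\]
At $\theta=25/16$, the numerator of $q_0$ is $(1-\frac{25}8\omega^2)^2$, so the improvement applies. The positive lower bound persists for nearby $\theta$, and these filters are fast. For $\theta<25/16$ we have $q_0(\omega_0)<0$, so the obstruction applies.

(ii) Put $a=(\alpha-1)/2$ and $b=2\beta$, so that $a(1+b)<1$. Then
\[
(p+i\omega)G(\rho+i\omega)=ab\cdot\frac{p+i\omega}{\rho+i\omega}\cdot\frac{\rho+1/b+i\omega}{\rho+a+i\omega}.
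\]
For $\omega>0$, both fractions have argument in $(-\pi/2,0)$, and $G(\rho+i\omega)$ has argument in $(-\pi,0)$. Hence $q_\rho(\omega)\le0$ implies $\re G(\rho+i\omega)<0$.

At $\rho=(1-a)/3$ we have $q_\rho\ge0$. Indeed, this holds for $b=0$ by Remark \ref{rem:SBC}, and the factor $1+b\sigma$ increases the argument. Let $\rho_L$ be the least $\rho\ge0$ such that $q_\rho\ge0$ on $(0,+\infty)$. The obstruction applies for all $\rho<\rho_L$. Since $K$ is not fast, $\rho_L>0$, and Theorems \ref{thm:main} and \ref{thm:exp} give $\rho_*>0$.

For $\rho>0$, $q_\rho$ is positive at $0$ and at $+\infty$, and its numerator is quadratic in $\omega^2$. By the minimality of $\rho_L$, the function $q_{\rho_L}$ has a zero. This zero is double, hence unique, so the improvement applies at $\rho_L$. The positive lower bound persists for slightly smaller $\rho$, with $p=1-\rho$ in \eqref{jump}. Therefore $\rho_*<\rho_L$.
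\end{proof}

\section{Conclusion and perspectives}

For stable scale-invariant filters of finite order in infinite dimension, the worst-case fast rate and the convergence of all trajectories are the same property. Condition $(\mathcal C_0)$ decides it, and the factorization of the multiplier displays the steepest descent and the averages behind each fast dynamic.

Several questions remain. Our escaping trajectories need infinitely many dimensions, so in a fixed finite dimension we prove only that $(\mathcal C_0)$ is sufficient. When $\rho_*>0$, we do not decide whether the bounds of Theorem \ref{thm:exp} hold at $\rho=\rho_*$. We have no closed formula for $\rho_*$ in the setting of Theorem \ref{thm:lyap}(ii). Finally, Hessian driven damping with a constant coefficient and discrete algorithms are only asymptotically scale-invariant. It would be interesting to extend the equivalence to them, and to the cocoercive operators considered in \cite{ABN}.

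\section{Appendix}

\subsection{Auxiliary results}

A Bernstein function has the form \eqref{Bern}, where $\psi(0),d\ge0$ and $\Pi$ is a positive measure on $(0,+\infty)$ with $\int\min(1,h)\,d\Pi<+\infty$. We use the following facts; see \cite[Chapters 1 and 3]{SSV}.
\begin{itemize}
\item $\psi$ is concave and nondecreasing on $[0,+\infty)$. It is holomorphic on $\re\zeta>0$ and continuous on $\re\zeta\ge0$. There $\re\psi(\zeta)\ge\psi(\re\zeta)$ and $|\psi(\zeta)|\le4\psi(1)(1+|\zeta|)$.
\item A finite pointwise limit of Bernstein functions on $(0,+\infty)$ is a Bernstein function.
\item If $\psi\not\equiv0$, then $\psi>0$ on $(0,+\infty)$, and $1/\psi$ is the Laplace transform of a positive measure on $[0,+\infty)$.
\end{itemize}

The next statement is the Wiener--Hopf factorization of a killed random walk \cite[Sections XII.3 and XVIII.3]{Feller}.

\begin{lemma}\label{lem:Feller}
Let $\pi$ be a positive measure on $\R$ of mass less than $1$. On $\R^j$ write $S_i=h_1+\dots+h_i$. Let $\pi_-$ be the sum over $j\ge1$ of the images under $S_j$ of $\pi^{\otimes j}$ restricted to $\{S_1,\dots,S_{j-1}>0,\ S_j\le0\}$. Define $\pi_+$ likewise from $\{S_1,\dots,S_{j-1}\le0,\ S_j>0\}$. Then $\pi_-$ and $\pi_+$ have mass less than $1$, and
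\[
\pi=\pi_-+\pi_+-\pi_-*\pi_+.
\]
\end{lemma}

We also use the extension theorem of Azagra and Mudarra \cite{AM}; see \cite{THG} for finite sets.

\begin{lemma}\label{lem:interp}
Let $\Omega\subset\cH$, $F:\Omega\to\R$, $g:\Omega\to\cH$ and $L>0$. Suppose that
\[
F(x_2)-F(x_1)-\ip{g(x_1)}{x_2-x_1}\ge\frac1{2L}\|g(x_1)-g(x_2)\|^2\qquad\text{for all }x_1,x_2\in\Omega.
\]
Then there is a convex $f:\cH\to\R$ with $L$-Lipschitz gradient such that $f=F$ and $\nabla f=g$ on $\Omega$.
\end{lemma}

\subsection{The remaining proof}

\begin{proof}[Proof of Lemma \ref{lem:WH}]
We use the L\'evy--Khintchine formula and its extension to exponential moments \cite[Theorems 8.1 and 25.17]{Sato}. They give a convolution semigroup of positive measures $\pi_v$ with $e^{-vm(\zeta)}=\int e^{\zeta h}\pi_v(dh)$ on the strip. Hence
\[
\frac1{1+\eta m}=\int_0^{+\infty}e^{-v}e^{-\eta vm}\,dv
\]
is also the transform of a positive measure. Since $m_\eta=\eta+\eta^{-1}-\eta^{-1}(1+\eta m)^{-1}$, we can write
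\[
m_\eta(\zeta)=(\eta+\eta^{-1})\Big(1-\int e^{\zeta h}\pi(dh)\Big),\qquad\pi\ge0.
\]
Both $\pi$ and $e^{-ph}\pi$ have mass less than $1$, because $m_\eta(0)>0$ and $m_\eta(-p)>0$.

Apply Lemma \ref{lem:Feller}, and set $\check a=\pi_-$ and $b=\pi_+$. Replacing $\pi$ by $e^{-ph}\pi$ replaces $\pi_-$ by $e^{-ph}\pi_-$. Thus $\hat a(-p)<1$ and $\hat b(0)<1$. This proves (i), where we choose the multiples so that $\psi_\eta(1)=1$.

The functions $\psi_\eta$ and $\phi_\eta(\cdot-p)/\phi_\eta(1-p)$ are Bernstein functions equal to $1$ at $1$. By Montel's theorem, along a sequence they converge locally uniformly on $\re\zeta>0$ to nonzero Bernstein functions. Now $m(-p/2)>0$. Otherwise the concave nonnegative function $m$ would vanish on $[-p,0]$, and hence on the strip. Evaluating the identity in (i) at $-p/2$, we see that $\phi_\eta(1-p)$ has a finite positive limit.

Consequently $\phi_\eta\to\phi$ locally uniformly on $\re\zeta>-p$, and $\psi_\eta\to\psi$ locally uniformly on $\re\zeta>0$. The identity in (ii) follows in the open strip, and on its boundary by continuity. The growth bound in (iii) follows from the bound for Bernstein functions recalled above.

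Finally, on the imaginary axis, $m_\eta\to m$ and $\phi_\eta\to\phi$ locally uniformly, and $|\phi|\ge\phi(0)>0$. Hence $\psi_\eta(-i\omega)=m_\eta(i\omega)/\phi_\eta(i\omega)$ converges locally uniformly to $\psi(-i\omega)$.
\end{proof}

\end{document}
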